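\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Sampling Nested Sets of Strings: Simpler Proofs of Ergodicity and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nested neutral set estimator (NNSE) measures exponentially small sets of binary strings with a single Markov chain. Erturk, Sharkey, Martin, Dingle, and Louis proved that its lazy version is ergodic, and bounded the expected relative error of its estimates in terms of the mixing time. Here, we give simpler, self-contained proofs of both theorems. Ergodicity follows by minimizing a total Hamming distance, with no need to undo any move of the chain. The error bound follows from an elementary moment estimate and H\"older's inequality, with no need for a Chernoff--Hoeffding theorem. This proof also gives an explicit constant and shows that the bound holds without thermalization.
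\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{iven} nested sets $V_0\subseteq\dots\subseteq V_m=\{0,1\}^n$, we would like to estimate all of their sizes to small relative error. For example, $V_i$ may contain the strings whose complexity is at most a threshold $K_i$. The inner sets are then far too small to be found by uniform sampling.

The nested neutral set estimator (NNSE) of J\"org et al.~\cite{jorg} keeps one string in each set, and estimates the ratios of consecutive sizes as these strings mutate and change places. Erturk et al.~\cite{erturk} applied it to string complexity and proved two theorems about a lazy version, in which mutations may be skipped. Their Theorem~1 says that the chain is ergodic for every nested family of nonempty sets. Their Theorem~2 bounds the number of iterations needed for a given expected relative error. We know of no other proofs of these results.

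Their ergodicity proof undoes the exchange sweep by iterating it, builds from this a composite move that changes only the top string, and uses that move to construct paths to and from a reference state. Their accuracy proof rests on the Chernoff--Hoeffding theorem of Chung et al.~\cite{chung}, which in turn requires a spectral estimate for a power of the transition matrix and an analysis of moment generating functions. Here, we show that both results can be reached more directly.

Several of our ingredients are borrowed. From~\cite{erturk} we keep the check of stationarity, the constant reference state with its self-loop, and the observation that a sweep moves strings of $V_0$ down one level. Contraction in total variation is classical, going back to Markov, Doeblin, and Dobrushin; see~\cite[Ch.~4]{levin}. Computing moments by ordering the observation times is Kac's method~\cite{fitzsimmons}. The closest precedent for our moment estimate is the work of Rao and Regev~\cite[Lemmas~3.3 and~4.2]{rao}, who expand a product over time gaps in the same way for stationary walks on expanders. Saks et al.~\cite{saks} recently combined product moments with spectral estimates to recover tail bounds in terms of the mixing time. We work in total variation throughout, where the product bound is immediate from the Markov property and holds from any starting state.

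\subsection*{Original Contributions}

\begin{itemize}
\item We prove that lazy NNSE is ergodic by an extremal argument that only runs the chain forward.
\item We prove the accuracy bound of~\cite{erturk} without tail bounds, spectral estimates, or comparison with a stationary run.
\item We make the constant in the sample budget explicit and reduce the thermalization budget to zero.
\end{itemize}

\section{Methods}

\subsection{Lazy NNSE for Strings}

Fix integers $n\ge1$ and $m\ge0$, a skip probability $0<\eta<1$, and sets
\[
\varnothing\ne V_0\subseteq\dots\subseteq V_m=\{0,1\}^n .
\]
As in the two theorems of~\cite{erturk}, every level is populated. A state is thus a tuple $x=(x_0,\dots,x_m)$ in $\Omega=V_0\times\dots\times V_m$, and we call $x_m$ its \emph{top string}. An iteration has two stages.
\begin{enumerate}
\item \emph{Mutation.} Independently for each $i$, leave $x_i$ alone with probability $\eta$. Otherwise flip a uniformly chosen bit of $x_i$, and accept the change exactly when the result lies in $V_i$.
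\item \emph{Exchange sweep.} For $i=1,\dots,m$ in this order, swap $x_{i-1}$ and $x_i$ if $x_i\in V_{i-1}$.
\end{enumerate}
Let $P$ be the transition matrix of one iteration, $S:\Omega\to\Omega$ the sweep, and $\mu$ the uniform distribution on $\Omega$. The mixing time is
\begin{equation}
\gamma=\min\Bigl\{t\ge1:\max_{x}\|P^t(x,\cdot)-\mu\|_{\mathrm{TV}}\le\tfrac18\Bigr\},
\end{equation}
where $\|\cdot\|_{\mathrm{TV}}$ is half the $\ell^1$ norm.

\subsection{Estimating the Set Sizes}

For the size estimates we take $m\ge1$. Put $N_i=|V_i|$ and $r_j=N_j/N_{j+1}$, and let $X^{(t)}$ be the state after $t$ iterations. With $T_0\ge0$ thermalization steps and $T\ge1$ samples, the NNSE returns
\begin{equation}
\widehat r_j=\frac1T\sum_{t=1}^{T}\mathbf 1\bigl[X^{(T_0+t)}_{j+1}\in V_j\bigr],
\qquad
\widehat N_i=2^n\prod_{j=i}^{m-1}\widehat r_j .
\end{equation}
The error to be controlled is
\begin{equation}
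\mathcal E=\max_{0\le i\le m}\bigl|\widehat N_i/N_i-1\bigr|.
\end{equation}

\section{Results}

We describe the two results here. Formal statements and complete proofs, which rely on none of the cited results, are in Appendix~\ref{app:analysis}.

\subsection{Ergodicity}

Theorem~\ref{thm:ergodic} states that lazy NNSE is irreducible and aperiodic and converges to $\mu$. The proof measures a state by the total Hamming distance of its strings from a fixed $z\in V_0$. Sweeps preserve this distance, so there is no reason to undo them. A mutation can lower it whenever the top string differs from $z$. Once it can be lowered no further, the top string must be $z$ after every sweep, and this forces the entire population to equal $z$.

\subsection{Accuracy Without Thermalization}

Suppose, as in~\cite{erturk}, that every $r_j$ is at least $n^{-a}$. Theorem~\ref{thm:accuracy} states that
\[
T\ge 20\,\gamma m^2n^a/\varepsilon^2
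\quad\Longrightarrow\quad
\mathbb E\,\mathcal E\le\varepsilon
\]
for $0<\varepsilon<1$, every initial state, and every $T_0\ge0$. This contains Theorem~2 of~\cite{erturk}, which uses $T$ of the same order and $T_0$ of order $\gamma[n+\log(1/\varepsilon)]$.

The difficulty is that all the $\widehat r_j$ come from one trajectory. They could be large simultaneously, so their variances alone do not control the mean of their product. We show that the $L^k$ norm of a hit count exceeds its stationary mean by at most $4k\gamma/3$. The case $k=2$ bounds the error of one factor, and the case $k=2m$ bounds its amplification by the other factors.

\section{Discussion}

The original ergodicity proof is already short. What we remove from it is the inversion of the sweep, the composite move, and the return paths. The stationarity of $\mu$, which is needed in any case, supplies the return direction. The saving is larger for accuracy, where one short lemma and H\"older's inequality replace the concentration theorem, the integration of its tails, and the separate treatment of a nonstationary start.

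The limitations of the analysis in~\cite{erturk} remain. We obtain no practical bound on $\gamma$, the lower bound on the ratios is an assumption, and we do not treat $\eta=0$. Dispensing with thermalization also presupposes a full population. In a run that begins with empty levels, counting should start only after they have all been filled.

\appendices

\section{Convergence and Accuracy of Lazy NNSE}\label{app:analysis}

We first record two standard facts. At level $i$, a mutation moves between two neighboring strings of $V_i$ with probability $(1-\eta)/n$ in either direction, so it preserves the uniform distribution. Each conditional swap is an involution of $\Omega$, because $x_{i-1}$ always lies in $V_{i-1}$. Hence $\mu P=\mu$.

Next, for an integer $L\ge1$ let
\[
\Delta_L=\max_{x,y}\|P^L(x,\cdot)-P^L(y,\cdot)\|_{\mathrm{TV}}.
\]
For $f:\Omega\to[0,1]$ with mean $\mu f$, and every integer $t\ge0$,
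\begin{equation}\label{eq:contract}
|P^tf(x)-\mu f|\le\Delta_L^{\lfloor t/L\rfloor},
\end{equation}
where $0^0=1$. To see this, write $\osc g=\max g-\min g$. Shifting $g$ so that $|g|\le\frac12\osc g$ shows that $\osc(P^Lg)\le\Delta_L\osc g$, and likewise $\osc(Pg)\le\osc g$. So $\osc(P^tf)$ is at most the right side of~\eqref{eq:contract}, while $\mu f=\mu P^tf$ is an average of the values of $P^tf$.

\begin{theorem}\label{thm:ergodic}
The matrix $P$ is irreducible and aperiodic, $\mu$ is its only stationary distribution, and $P^t(x,y)\to\mu(y)$ as $t\to\infty$ for all $x,y\in\Omega$.
\end{theorem}

\begin{proof}
Fix $z\in V_0$ and put $\bar z=(z,\dots,z)$. Among the states reachable from a given state, choose $y$ to minimize the total Hamming distance $\sum_i d_H(y_i,z)$.

All mutations may be skipped, and a sweep only reorders the strings, so every $S^ky$ with $k\ge0$ is also a reachable minimizer. Its top string must be $z$, since otherwise an iteration whose only mutation corrects a bit of that string would lower the distance. A sweep carries a copy of $z$ at level $i\ge1$ to level $i-1$, because $z\in V_{i-1}$. Therefore
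\[
z=(S^iy)_m=(S^{i+1}y)_{m-1}=\dots=(S^my)_i
\]
for $0\le i\le m$. Thus $S^my=\bar z$, and $\bar z$ is reachable from every state.

Since $P(\bar z,\bar z)>0$ and $\Omega$ is finite, some $L\ge1$ satisfies $P^L(x,\bar z)>0$ for all $x$. Then $\Delta_L<1$, so by~\eqref{eq:contract} every row of $P^t$ tends to $\mu$. This gives uniqueness. It also makes all entries of $P^t$ positive for all large $t$, which gives irreducibility and aperiodicity.
\end{proof}

\subsection{Error of the size estimates}

By Theorem~\ref{thm:ergodic}, $\gamma$ is finite. Put $\tau=4\gamma/3$, and write $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$. Throughout, the initial state in $\Omega$ and the integer $T_0\ge0$ are arbitrary.

\begin{lemma}\label{lem:moments}
Let $f:\Omega\to[0,1]$ have mean $r=\mu f$, and let $H=\sum_{t=1}^Tf(X^{(T_0+t)})$. For every integer $k\ge1$,
\begin{equation}
rT-\tau\le\mathbb EH\le\|H\|_k\le rT+k\tau .
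\end{equation}
\end{lemma}

\begin{proof}
For real $t\ge0$ set
\[
Y(t)=f\bigl(X^{(T_0+\lceil t\rceil)}\bigr),
\qquad
\phi(t)=4^{-\lfloor t/\gamma\rfloor}.
\]
Then $H=\int_0^TY(t)\,dt$ and $\int_0^\infty\phi(t)\,dt=\tau$. For $s\ge0$, at least $\lfloor s\rfloor$ iterations separate $Y(t)$ from $Y(t+s)$. Since $\Delta_\gamma\le1/4$, the Markov property and~\eqref{eq:contract} give
\begin{equation}\label{eq:gap}
\bigl|\mathbb E[Y(t+s)\mid\mathcal F_t]-r\bigr|\le\phi(s),
\end{equation}
where $\mathcal F_t$ is the history up to iteration $T_0+\lceil t\rceil$. Taking $t=0$ and integrating over $s\in[0,T]$ proves the lower bound.

For the upper bound, write $H^k$ as $k!$ times the integral of $Y(t_1)\cdots Y(t_k)$ over $0=t_0\le t_1\le\dots\le t_k\le T$. Apply~\eqref{eq:gap} to these nonnegative factors, from last to first. In terms of the gaps $s_l=t_l-t_{l-1}\ge0$, this yields
\[
\mathbb EH^k\le k!\int_{s_1+\dots+s_k\le T}\ \prod_{l=1}^k\bigl(r+\phi(s_l)\bigr)\,ds .
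\]
Expand the product. In a term with $j$ factors $\phi$, let those $j$ gaps range over all of $[0,\infty)$, which contributes $\tau^j$. The other gaps lie in a simplex of volume $T^{k-j}/(k-j)!$. As $k!/(k-j)!\le k^j$, we obtain
\[
\mathbb EH^k\le\sum_{j=0}^k\binom kj(k\tau)^j(rT)^{k-j}=(rT+k\tau)^k. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:accuracy}
Let $m\ge1$, $a\ge0$, and $0<\varepsilon<1$, and suppose that $r_j\ge n^{-a}$ for $0\le j<m$. If
\begin{equation}
T\ge\frac{20\,\gamma m^2n^a}{\varepsilon^2},
\end{equation}
then $\mathbb E\,\mathcal E\le\varepsilon$ for every initial state in $\Omega$ and every $T_0\ge0$.
\end{theorem}

\begin{proof}
Put $R_j=\widehat r_j/r_j$ and $\delta=\tau n^a/T$, so that $m^2\delta\le\varepsilon^2/15$. The function $f(x)=\mathbf 1[x_{j+1}\in V_j]$ has mean $r_j$ under $\mu$. Lemma~\ref{lem:moments} therefore gives $\mathbb ER_j\ge1-\delta$ and $\|R_j\|_k\le1+k\delta$. In particular,
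\[
\begin{aligned}
\mathbb E(R_j-1)^2&\le(1+2\delta)^2-2(1-\delta)+1\\
&=6\delta+4\delta^2\le9\delta .
\end{aligned}
\]
For every $i$, telescoping gives
\[
\frac{\widehat N_i}{N_i}-1=\prod_{j=i}^{m-1}R_j-1
=\sum_{j=i}^{m-1}(R_j-1)\prod_{l=j+1}^{m-1}R_l .
\]
Hence $\mathcal E\le\sum_{j=0}^{m-1}|R_j-1|\prod_{l>j}R_l$. H\"older's inequality applies to each term with exponents $2,2m,\dots,2m$, whose reciprocals sum to at most one. Thus
\[
\begin{aligned}
\mathbb E\,\mathcal E
&\le\sum_{j=0}^{m-1}\|R_j-1\|_2\prod_{l=j+1}^{m-1}\|R_l\|_{2m}\\
&\le3m\sqrt\delta\,(1+2m\delta)^m
\le3m\sqrt\delta\,e^{2m^2\delta}.
\end{aligned}
\]
The last expression is at most $3e^{2/15}\varepsilon/\sqrt{15}<\varepsilon$.
\end{proof}

\end{document}
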